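# A Truncation Dilemma for Multiobjective Barzilai-Borwein Descent Methods with Variable Trade-off Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Barzilai-Borwein descent method with variable metrics (BBDMO_VM) of Chen, Tang and Yang uses one matrix for all objectives. It scales each objective by a Barzilai-Borwein quotient truncated to $[\alpha_{\min},\alpha_{\max}]$. Its linear convergence theory covers strongly convex and linear objectives. We show that the theory does not extend to convex quadratics with singular Hessians, with or without truncation. First, we construct ten convex quadratics on $\mathbb R^{10}$ for which the untruncated method converges to a noncritical point from an open set of initial pairs. This holds for the trade-off Hessian and for all metrics within prescribed spectral bounds. Second, on a fixed problem with $m\ge2$ least-squares objectives, the truncated method needs $\Omega(\varepsilon^{-(1-2^{1-m})})$ iterations, in the worst case over bounded initial points, to reduce the merit function to $\varepsilon$. This holds for trade-off Hessians, diagonal metrics, and trade-off BFGS and limited memory BFGS updates. Finally, for uniformly positive definite metrics or normalized trade-off Hessians and a fixed, sufficiently large $\alpha_{\max}$, a polynomial lower bound remains even if $\alpha_{\min}$ is tuned to $\varepsilon$.

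**Keywords** Multiobjective optimization · Barzilai-Borwein rule · Variable metric · Counterexample · Lower bound

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}F(x),\tag{MOP}$$

where $F=(F_1,\dots,F_m)$ is continuously differentiable and optimality is meant in the Pareto sense. A descent method for (MOP) solves a subproblem for a direction that improves all objectives, and then performs a line search. The basic examples are the steepest descent method [9] and Newton's method [8]. The first has a cheap subproblem but ignores curvature. The second uses one Hessian per objective and has an expensive subproblem.

### 1.1 Barzilai-Borwein descent methods

Ansary and Panda [1] replaced the $m$ Hessians by a single matrix. Chen, Li and Yang [2] observed that the monotone line search then rejects unit steps. Chen, Tang and Yang [3] addressed imbalances by giving each objective its own Barzilai-Borwein quotient, and in [4] they combined the two devices into BBDMO_VM. As the common metric they proposed a weighted sum of the Hessians, the *trade-off Hessian*, or its BFGS approximation.

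For uniformly positive definite metrics, [4] proves global convergence when level sets are compact. It also gives linear rates when every objective is strongly convex or linear. The quotients are always truncated to $[\alpha_{\min},\alpha_{\max}]$. The rate with linear objectives improves as $\alpha_{\min}$ decreases, and a wider interval is recommended for harder problems. Small scalings for linear objectives are also central in [5]. The recent preconditioned proximal method of Chen and Yang [6] retains the truncation, and its linear rate assumes an error bound.

### 1.2 Counterexamples and lower bounds

Convergence to nonstationary points is known for feasible direction methods [17], interior point methods [15] and Newton's method [12]. Our first example shares their pattern of summable steps, but its cause is the delay in the objective-wise quotients. The sharp rates recently obtained for the Barzilai-Borwein method itself [18] concern one strictly convex quadratic, where this effect is absent.

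On general convex problems, multiobjective gradient methods have rate $O(1/k)$ [10, 14]. Slow convergence caused by nested quadratic inequalities is familiar from error bound theory [11, 16] and from alternating projections [7]. Our second example adapts that classical chain. The new point is that metrics designed to learn its small curvature do not help.

Objectives that are quadratic in some variables and affine in the others lie directly between the two classes treated in [4]. Can BBDMO_VM retain its guarantees on them, through a better metric or a wider truncation interval? Our contributions are as follows.

- **Without truncation, global convergence can fail** (Theorem 4.1). The example is convex and quadratic, has compact level sets, and fails from an open set of initial pairs. It covers uniformly positive definite metrics and the trade-off Hessian. For the former, one singular Hessian cannot cause failure (Proposition 4.1).
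- **With truncation, there is no uniform linear rate** (Theorem 5.1). The lower bound holds on a least-squares problem and covers both metrics proposed in [4], although they are not assumed to be uniformly positive definite.
- **Tuning $\alpha_{\min}$ does not remove the obstruction** (Theorem 6.1), for uniformly positive definite metrics and normalized trade-off Hessians.

To our knowledge, these results are new. Section 2 fixes notation and Section 3 recalls the method. Sections 4 and 5 treat the untruncated and truncated methods. Section 6 discusses the choice of $\alpha_{\min}$, and Section 7 concludes.

## 2 Preliminaries

Throughout, each $F_i$ is a convex quadratic with Hessian $A_i\succeq0$, and $JF$ is the Jacobian of $F$. We write $\|v\|_A^2=\langle v,Av\rangle$, $\mathbf 1$ for the all-ones vector, and $e_i$ for a coordinate vector. Inequalities between vectors are componentwise.

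**Definition 2.1** A point $x$ is *Pareto critical* if no $d$ satisfies $JF(x)d\prec0$. It is a *weakly Pareto solution* if no $y$ satisfies $F(y)\prec F(x)$.

For convex objectives the two notions coincide [8, Theorem 3.1]. We measure accuracy by the merit function [14]

$$u(x):=\sup_{y\in\mathbb R^n}\min_i\{F_i(x)-F_i(y)\}.$$

It vanishes exactly at weakly Pareto solutions and does not increase along a descent sequence. Its weighted versions in [4] agree with it up to constant factors.

## 3 BBDMO_VM on quadratic problems

### 3.1 The method

Fix $\sigma,\gamma\in(0,1)$ and two distinct points $x^{-1},x^0$. Put $s^{k-1}=x^k-x^{k-1}$. Given a metric $B_k\succ0$, iteration $k$ of BBDMO_VM [4, Algorithm 2] computes

$$\alpha_i^k=\max\left\{\alpha_{\min},\min\left\{\frac{\|s^{k-1}\|_{A_i}^2}{\|s^{k-1}\|_{B_k}^2},\alpha_{\max}\right\}\right\},\tag{1}$$

$$d^k=\arg\min_d\max_i\left\{\frac{\langle\nabla F_i(x^k),d\rangle}{\alpha_i^k}+\frac12\|d\|_{B_k}^2\right\}.\tag{2}$$

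It then sets $x^{k+1}=x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ satisfying the Armijo condition

$$F(x^k+td^k)-F(x^k)\preceq\sigma t\,JF(x^k)d^k.$$

Let $\lambda^k$, a point of the unit simplex, solve the dual of (2). Define the *weights* $w_i^k=\lambda_i^k/\alpha_i^k$. Then

$$B_kd^k=-JF(x^k)^Tw^k,\qquad\langle\nabla F_i(x^k),d^k\rangle\le-\alpha_i^k\|d^k\|_{B_k}^2.\tag{3}$$

The *untruncated method* has $\alpha_{\min}=0$ and $\alpha_{\max}=\infty$. It is well defined as long as the quotients in (1) are positive.

### 3.2 The metrics

Fix $0<a\le b$. We consider three types of metric.

**(U) Uniformly positive definite metrics:** $aI\preceq B_k\preceq bI$. This is Assumption 5.1 of [4].

**(H) Trade-off Hessians:** $B_k$ is a positive multiple of $\sum_iw_i^{k-1}A_i$, for $k\ge1$. It is *normalized* if the coefficients of the $A_i$ sum to one.

**(Q) Trade-off secant metrics:** $B_0$ is of type (U), and for every $k\ge0$,

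$$B_{k+1}s^k=D_ks^k,\qquad0\prec B_{k+1}\preceq bI+D_0+\dots+D_k,\tag{4}$$

where $D_k=\sum_iw_i^lA_i$ for some $l\in\{0,\dots,k\}$.

**Remark 3.1** The BFGS update of [4, Section 6.2] uses $y^k=D_ks^k$ with $l=k-1$. Its first weights are left unspecified there, and we take $l=0$ for $k=0$. When $D_k\succ0$, as in Section 5, the update satisfies (4). Indeed, it subtracts a positive semidefinite matrix and adds $y^k(y^k)^T/\langle s^k,y^k\rangle\preceq D_k$. The same argument covers limited memory BFGS with initial matrices bounded by $bI$.

### 3.3 Iterations in which all objectives are active

Both examples have $m=n$. The next lemma gives a condition under which the metric affects only the length of $d^k$.

**Lemma 3.1** *Let $G=JF(x^k)$ be square and invertible. Suppose that $Gv=-\theta\alpha^k$ with $\theta>0$, and that $\omega:=-G^{-T}B_kv\succ0$. Then*

$$d^k=\hat\tau v,\qquad w^k=\hat\tau\omega,\qquad\hat\tau:=\theta/\|v\|_{B_k}^2.$$

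*Moreover, $s^k=\tau v$ with*

$$0<\tau\le\tau^*:=2(1-\sigma)\theta\min_i\frac{\alpha_i^k}{\|v\|_{A_i}^2},$$

*and $\tau>\gamma\tau^*$ if $\hat\tau>\tau^*$.*

**Proof** At $d=\hat\tau v$, all terms of the maximum in (2) are equal. The numbers $\lambda_i=\hat\tau\alpha_i^k\omega_i$ are positive, and their sum is $\hat\tau\|v\|_{B_k}^2/\theta=1$. Also $B_kd+\sum_i\lambda_i\nabla F_i(x^k)/\alpha_i^k=0$. These are the optimality conditions of (2), and the multiplier is unique because $G$ is invertible.

For quadratic objectives, a step $\tau v$ passes the Armijo test exactly when $\tau\|v\|_{A_i}^2\le2(1-\sigma)\theta\alpha_i^k$ for all $i$. This gives the bounds on $\tau$. ∎

## 4 Failure of global convergence without truncation

If $s^{k-1}$ is nearly in the kernel of $A_i$, then $\alpha_i^k$ is small and (2) requests almost no decrease of $F_i$. If the next direction has substantial curvature for $F_i$, the line search must take a very short step. We arrange for this to happen at every iteration, with steps of order $k^{-2}$.

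### 4.1 The problem

Write $x=(\xi,p,q,z)\in\mathbb R\times\mathbb R^3\times\mathbb R^3\times\mathbb R^3$, with the subscripts of $p,q,z$ taken modulo 3. Objectives and vector components are labelled by the ten coordinate names. For small $\eta>0$, put

$$Q=\tfrac18(I+\mathbf 1\mathbf 1^T),\qquad L_j(x)=p_{j+1}+p_{j+2}+\eta^{-2}q_j,$$

and define

$$\begin{aligned}
\varphi_\xi&=\tfrac12\langle x,Qx\rangle-\xi, &\qquad \varphi_{p_j}&=\tfrac12p_{j-1}^2-p_j,\\
\varphi_{q_j}&=\eta p_jp_{j+1}-q_j, & \varphi_{z_j}&=\tfrac12\eta^5L_j(x)^2-z_j.
\end{aligned}$$

The objectives are

$$F_\xi=\varphi_\xi,\qquad F_{p_j}=\varphi_{p_j}+16\eta\varphi_\xi,\qquad F_{q_j}=\varphi_{q_j}+16\eta\varphi_\xi,\qquad F_{z_j}=\varphi_{z_j}.\tag{5}$$

Since $Q\succeq I/8$, the first seven are strongly convex, so all level sets are compact. The last three are convex with Hessians of rank one.

The $p$-objectives make the direction cycle through three positions. The $q$-objectives record how far $p$ is from zero. The $z$-objectives use this record to shorten the next step. The objective $F_\xi$ keeps all weights positive.

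We use three conventions.

- Constants in $O(\cdot)$ are absolute. We first fix $\eta\le\gamma/40$, small enough for these constants.
- Constants in $O_*(\cdot)$ may also depend on $\eta,\sigma,\gamma,a,b$.
- A parameter $\delta>0$ is chosen last, and $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in $k$.

For $\|x\|\le\sqrt\delta$ we have

$$JF(x)=-I+O(\eta),\qquad A_{p_j}=e_{p_{j-1}}e_{p_{j-1}}^T+O(\eta),\qquad A_{q_j},A_{z_j}=O(\eta).\tag{6}$$

Let $P=\mathbf 1\mathbf 1^T/10$ and $T=P+(\eta a/b)(I-P)$. The problem given to the algorithm is

$$\min_{\tilde x}F(T^{-1}\tilde x).\tag{P1}$$

We analyze it in the variable $x=T^{-1}\tilde x$. This preserves (1), (2), the line search and $u$, provided that a metric $\tilde B$ is replaced by $T\tilde BT$. Trade-off Hessians remain trade-off Hessians. Thus, in the lemmas below, type (U) means $B_k=T\tilde BT$ with $aI\preceq\tilde B\preceq bI$.

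### 4.2 One iteration

**Definition 4.1** Put $r=\max_l|p_l|$. A pair $(x,v^-)$ has *phase $j$* if the following conditions hold.

- **(S1)** $\|x\|<\sqrt\delta$, all $p_l$ are negative, and $r\le(4/\gamma)\min_l|p_l|$.
- **(S2)** $v^-_{p_{j-1}}=1$, $0<v^-_\xi<1$, and $|v^-_{z_l}|<\eta$ for all $l$. The other five components of $v^-$ have modulus less than $2r$.
- **(S3)** $0.9<\eta|L_{j-1}(v^-)|/|p_j|<1.2$.

In the next three lemmas, $(x,v^-)$ has phase $j$, $x^k=x$, and $s^{k-1}$ is a positive multiple of $v^-$. By (S2),

$$L_l(v^-)=1+o(1)\qquad(l\ne j-1).\tag{7}$$

Together with (S3), this shows that all quotients in (1) are positive.

**Lemma 4.1** *There are $v$ and $\theta=1+o(1)$ such that $v_{p_j}=1$ and*

$$\langle\nabla F_i(x),v\rangle=-\theta\|v^-\|_{A_i}^2\quad\text{for all }i.\tag{8}$$

*They satisfy $0<v_\xi<1$, $|v_{z_l}|<\eta$, $v_{q_l}=O(\eta r)$, and*

$$v_{p_{j+1}}=p_j+O(r^2),\qquad v_{p_{j+2}}=O(r^2),\tag{9}$$

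$$L_j(v)=p_j+p_{j+1}/\eta+O_*(r^2),\qquad L_l(v)=1+o(1)\quad(l\ne j).\tag{10}$$

**Proof** The system (8) is linear in the objectives, so we may replace each $F_i$ by $\varphi_i$. It becomes

$$\begin{aligned}
v_{p_l}&=p_{l-1}v_{p_{l-1}}+\theta(v^-_{p_{l-1}})^2,\\
v_{q_l}&=\eta(p_lv_{p_{l+1}}+p_{l+1}v_{p_l})+2\eta\theta v^-_{p_l}v^-_{p_{l+1}},\\
v_{z_l}&=\eta^5\big(L_l(x)L_l(v)+\theta L_l(v^-)^2\big),\\
v_\xi&=\langle x,Qv\rangle+\theta\langle v^-,Qv^-\rangle.
\end{aligned}$$

For $\theta=1$, (6) gives a unique solution, of size $O(1)$. The first equation, taken for $l=j+1,j+2,j$ in turn, gives

$$v_{p_{j+1}}=O(r),\qquad v_{p_{j+2}}=O(r^2),\qquad v_{p_j}=1+O(r^3).$$

Dividing $(v,\theta)$ by $v_{p_j}$ gives the required normalization. The equation for $l=j+1$ then completes (9).

The second equation gives $v_{q_l}=O(\eta r)$. For $l=j$, both $v^-_{p_j}$ and $v^-_{p_{j+1}}$ are $O(r)$, so $v_{q_j}=\eta p_{j+1}+O(r^2)$. This proves (10).

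The third equation now gives $|v_{z_l}|\le\eta^5(1+o(1))<\eta$. Finally,

$$v_\xi=\tfrac18\big((1+v_\xi^-)^2+1+(v_\xi^-)^2\big)+O(\eta),$$

and the main term lies in $[1/4,3/4]$. ∎

Let $W_j$ be the set of positive vectors $w$ such that

$$w_{p_j}/w_\xi\in[\tfrac12,20],\qquad w_i/w_\xi\in[\tfrac12,2]\quad(i\ne p_j).$$

**Lemma 4.2** *Suppose that $B_k$ is of type (U), or of type (H) with $w^{k-1}\in W_{j-1}$. Then $B_k$ has condition number $O_*(1)$, and $\omega:=-JF(x)^{-T}B_kv$ belongs to $W_j$.*

**Proof** By (6) and Lemma 4.1,

$$\omega=(I+O(\eta))B_kv,\qquad v=e_{p_j}+v_\xi e_\xi+O(\eta).$$

For type (U), the bound on the condition number is immediate, and $\|T\tilde BT-P\tilde BP\|\le3\eta a$. Moreover, $P\tilde BPv=c\mathbf 1$ with

$$c=\langle\mathbf 1,\tilde B\mathbf 1\rangle\langle\mathbf 1,v\rangle/100\ge a/20.$$

Hence $\omega=c(\mathbf 1+O(\eta))\in W_j$.

For type (H), rescale so that $B_k=\sum_iw_iA_i$ with $w\in W_{j-1}$ and $w_\xi=1$. Then $Q\preceq B_k$ and $\|B_k\|=O(1)$. By (6),

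$$8B_kv=(1+v_\xi)\mathbf 1+v_\xi e_\xi+(1+8w_{p_{j+1}})e_{p_j}+O(\eta).$$

Since $j+1\not\equiv j-1\pmod3$, we have $w_{p_{j+1}}\in[1/2,2]$. Divide the main term by its $\xi$-component $1+2v_\xi$. The $p_j$-component then lies in $[2,18]$, and all the others lie in $[2/3,1]$. The $O(\eta)$ errors therefore leave $\omega$ in $W_j$. ∎

Put $\kappa=(1-\sigma)/\eta^2$.

**Lemma 4.3** *Under the hypotheses of Lemma 4.2, the untruncated method produces $w^k\in W_j$ and $s^k=\tau v$, where*

$$1.6\,\gamma\kappa p_j^2<\tau<2.9\,\kappa p_j^2.\tag{11}$$

*The pair $(x^{k+1},v)$ satisfies (S2) and (S3) for phase $j+1$.*

**Proof** By (1) and (8), Lemma 3.1 applies with $\theta\|v^-\|_{B_k}^2$ in place of $\theta$. It gives $w^k\in W_j$ and

$$\hat\tau=\theta\frac{\|v^-\|_{B_k}^2}{\|v\|_{B_k}^2},\qquad\tau^*=2(1-\sigma)\theta\min_i\frac{\|v^-\|_{A_i}^2}{\|v\|_{A_i}^2}.$$

The number $\hat\tau$ is bounded below independently of $\delta$. So are the ratios in the minimum for the seven strongly convex objectives. By (7) and (10), the same holds for $F_{z_l}$ with $l\ne j-1$.

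The remaining ratio is $L_{j-1}(v^-)^2/L_{j-1}(v)^2$, which is $O_*(r^2)$. Consequently,

$$\tau^*=2(1-\sigma)(1+o(1))L_{j-1}(v^-)^2<\hat\tau.$$

Now (11) follows from $\gamma\tau^*<\tau\le\tau^*$ and (S3).

By (S1) and (11), the step multiplies every $p_l$ by $1+o(1)$. Thus (S2) follows from Lemma 4.1. By (10),

$$\eta|L_j(v)|/|p_{j+1}|=1+\eta p_j/p_{j+1}+o(1).$$

Here $0<\eta p_j/p_{j+1}\le4\eta/\gamma\le0.1$, which proves (S3). ∎

### 4.3 Convergence to a noncritical point

**Theorem 4.1** *Let $\sigma,\gamma\in(0,1)$ and $0<a\le b$. For problem (P1), there are a constant $u_*>0$ and a nonempty open set $\mathcal O$ of initial pairs with the following property.*

*Suppose that $B_0$ is of type (U), and that each later metric is chosen arbitrarily of type (U) or (H). Then the untruncated method started in $\mathcal O$ is well defined, satisfies $u(x^k)\ge u_*$ for all $k$, and converges to a point that is not Pareto critical.*

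*The two points of an initial pair in $\mathcal O$ can be arbitrarily close to each other.*

**Proof** Let $\mathcal O$ consist of the pairs for which

- $\|x^0\|<4\delta$ and $p_l^0\in(-2\delta,-\delta)$ for all $l$;
- $x^0-x^{-1}$ is a positive multiple of a vector $v^{-1}$ satisfying (S2) and (S3) for phase $0$.

This set is open and puts no restriction on $\|x^0-x^{-1}\|$. It is nonempty, since one can take $v^{-1}=e_{p_2}+\frac12e_\xi+\eta p_0^0e_{q_2}$.

We show by induction that $(x^k,v^{k-1})$ has phase $k\bmod3$, where $v^k$ is the vector given by Lemma 4.1 at iteration $k$. Lemma 4.3 propagates (S2), (S3) and the condition on the weights. It remains to propagate (S1).

Put $h_l^k=-1/p_l^k$. In an iteration of phase $j$, (11) shows that $h_j$ increases by an amount between $1.6\gamma\kappa$ and $3\kappa$. By (9), the other two $p$-coordinates change by $O_*(r^3)$. By (S1), their reciprocals change by $O_*(r)$, which is at most $0.1\gamma\kappa$ for small $\delta$.

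Each $h_l$ therefore increases by an amount between $1.4\gamma\kappa$ and $3.2\kappa$ in any three consecutive iterations. If the first $k$ iterations have the stated phases, it follows that

$$h_l^0+\tfrac13\gamma\kappa k-\kappa\le h_l^k\le h_l^0+\tfrac43\kappa k+4\kappa.$$

Since $1/(2\delta)<h_l^0<1/\delta$, for small $\delta$ we obtain

$$\tfrac\gamma3(\delta^{-1}+\kappa k)\le-1/p_l^k\le\tfrac43(\delta^{-1}+\kappa k).\tag{12}$$

This gives the sign and ratio conditions in (S1). By (11) and (12),

$$\sum_{i<k}\|s^i\|=O_*\Big(\sum_{i\ge0}(\delta^{-1}+\kappa i)^{-2}\Big)=O_*(\delta).$$

Thus $\|x^k\|=O_*(\delta)<\sqrt\delta$, and the induction is complete.

The steps are summable, so $x^k$ converges to a point $x^*$ with $\|x^*\|\le\sqrt\delta$. On this ball, (6) gives

$$F_i(x+t\mathbf 1)\le F_i(x)-t/2+O(t^2)\qquad(t>0)$$

for all $i$. Hence $u\ge u_*>0$ on the ball, and $x^*$ is not Pareto critical. ∎

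**Remark 4.1** Metrics of type (U) and the level sets of (P1) satisfy the two assumptions of [4, Theorem 5.1]. That theorem therefore cannot be extended to the untruncated method, even for convex quadratics. The choice $B_k=I$ gives the same conclusion for the method of [3]. By Lemma 4.2, the trade-off Hessians have bounded condition numbers along the failing sequence.

The failure requires several singular Hessians taking turns.

**Proposition 4.1** *Let $m\ge2$, $A_1\succeq0$ and $A_2,\dots,A_m\succ0$. Suppose that the untruncated method with metrics of type (U) is well defined and generates an infinite sequence. Then $u(x^k)\to0$.*

**Proof** Put $\varrho_k=\|s^k\|_{A_1}^2/\|s^k\|^2>0$, and let $c$ denote positive constants independent of $k$. We have $\alpha_1^k\ge\varrho_{k-1}/b$. The other quotients are bounded away from zero, and all quotients are bounded above. By (3) and the Armijo rule,

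$$t_k\ge c\min\{1,\varrho_{k-1}/\varrho_k\}.$$

Since $\varrho_k$ is bounded, $\varrho_k\le2\varrho_{k-1}$ holds infinitely often. At these iterations $F_2$ decreases by at least $c\|d^k\|^2$, so $d^k\to0$ along them.

The iterates are bounded and $\sum_iw_i^k\ge c$. Thus (3) yields a Pareto critical accumulation point. The function $u$ is continuous and $u(x^k)$ is nonincreasing, so $u(x^k)\to0$. ∎

## 5 Failure of linear convergence with truncation

Now let $0<\alpha_{\min}\le\alpha_{\max}<\infty$ and put $\Lambda=\alpha_{\max}/\alpha_{\min}$. For $m\ge2$, consider the least-squares objectives on $\mathbb R^m$

$$F_1(x)=\tfrac12x_1^2,\qquad F_j(x)=\tfrac12(1-x_{j-1})^2+\tfrac12x_j^2\quad(2\le j\le m).\tag{P2}$$

The level sets are compact. For $m=2$, the objectives are half the squared distances to a line and to a point in the plane. Put $\vartheta=1-2^{1-m}$.

### 5.1 A box that is crossed slowly

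Let $M\ge1$ and $0<\delta\le1/(2M)$. Define

$$\bar x_m=\delta,\qquad\bar x_{m-1}=M\delta^2,\qquad\bar x_{j-1}=\bar x_j^2\quad(2\le j\le m-1).$$

Put $\pi_l=\prod_{i>l}\bar x_i$ for $0\le l\le m$, and $E=\pi_0/\delta$. Downward induction gives

$$\bar x_l=M\delta\pi_l\quad(1\le l<m),\qquad E=(\bar x_1^2)^\vartheta.\tag{13}$$

Let $X=\{x:\bar x/2\preceq x\preceq\bar x\}$.

**Lemma 5.1** *For $x\in X$, we have $(16M)^{1-m}\bar x_1^2/16\le u(x)\le\bar x_1^2/2$.*

**Proof** The upper bound follows from $u(x)\le F_1(x)$. For the lower bound, take $y_j=(1-c_j)x_j$ with $c_j=(16M)^{j-m}$. Since $\bar x_{j-1}\le M\bar x_j^2$,

$$F_j(x)-F_j(y)\ge\tfrac12c_jx_j^2-c_{j-1}x_{j-1}\ge\tfrac1{16}c_j\bar x_j^2\ge\tfrac1{16}c_1\bar x_1^2.$$

The subtracted term is absent for $j=1$. ∎

For $x\in X$, define

$$\rho_l=\prod_{i>l}\frac{x_i}{1-x_{i-1}},\qquad\mu_j=x_j\rho_j,\qquad r^j=(0,\dots,0,\rho_j,\dots,\rho_m)^T.$$

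Direct multiplication gives $JF(x)r^j=\mu_je_j$. Up to factors depending only on $m$, we have $\rho_l\asymp\pi_l$ and $\mu_j\asymp\pi_{j-1}$. Given scalings $\alpha\succ0$, put

$$\theta=\Big(\sum_j\alpha_j/\mu_j\Big)^{-1},\qquad\beta_j=\theta\alpha_j/\mu_j,\qquad v=\sum_j\beta_jr^j.\tag{14}$$

Then $JF(x)v=\theta\alpha$, $\sum_j\beta_j=1$, and $v_l=\rho_l\sum_{j\le l}\beta_j$. In particular, $v_m=1$.

**Lemma 5.2** *Let $x^k\in X$, and let $v$ be given by (14) at $(x^k,\alpha^k)$. If $\langle r^j,B_kv\rangle>0$ for all $j$, then $s^k$ is a negative multiple of $v$, and*

$$w_j^k=\frac{\beta_j}{\alpha_j^k}\frac{\langle r^j,B_kv\rangle}{\|v\|_{B_k}^2},\qquad0\le x_l^k-x_l^{k+1}\le C_m\Lambda E\bar x_l,\tag{15}$$

*where $C_m$ depends only on $m$.*

**Proof** Apply Lemma 3.1 to $-v$. Here $\omega_j=\langle r^j,B_kv\rangle/\mu_j$, which gives the weights. Since $\|v\|_{A_m}^2\ge1$ and $\theta\le\mu_1/\alpha_1^k$, the step is $-\tau v$ with

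$$\tau\le2\theta\alpha_m^k\le2\Lambda\mu_1.$$

Thus $\tau v_l\le C_m\Lambda\pi_0\pi_l$. By (13), $\pi_0\pi_l\le E\bar x_l$ for every $l$. ∎

### 5.2 The lower bound

**Theorem 5.1** *Apply BBDMO_VM to (P2), and suppose that one of the following holds.*

*(i) Each $B_k$ is of type (U) or is a positive definite diagonal matrix. This includes trade-off Hessians.*

*(ii) The metrics are of type (Q).*

*Then there are $c,C,\varepsilon_0>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0)$ there is $x^0\in(0,1/2]^m$, with $u(x^0)\le C\varepsilon$, such that for every $x^{-1}\ne x^0$,*

$$u(x^k)>\varepsilon\qquad\text{for all }0\le k\le c\,\Lambda^{-1}\varepsilon^{-\vartheta}.\tag{16}$$

*In case (i), the constants depend only on $m$ and $b/a$. In case (ii), they depend on $m,a,b,\alpha_{\min},\alpha_{\max}$.*

**Proof** Take $x^0=\bar x$ and $N=1/(2C_m\Lambda E)$. Suppose that the positivity hypothesis of Lemma 5.2 holds whenever $k\le N$ and $x^k\in X$. Then (15) keeps $x^k$ in $X$ for all $k\le N$. Choosing $\delta$ so that $\varepsilon=(16M)^{1-m}\bar x_1^2/32$, we obtain the theorem from Lemma 5.1 and (13). We now verify that hypothesis for a suitable $M$ and all small $\delta$.

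(i) Take $M=1$. For a positive diagonal metric, positivity is immediate, because $r^j$ and $v$ are nonnegative and have last component one.

The vectors $r^j$ and $v$ also lie within a distance of order $\delta$ of $e_m$, whatever $\alpha^k$ is. Hence positivity holds for type (U) once $\delta$ is small in terms of $m$ and $b/a$.

All weights in (15) are positive and all $A_i$ are diagonal. The trade-off Hessians are therefore positive definite and diagonal.

(ii) In this part, $C$, $c$ and the constants in $\asymp$ depend only on $m,a,b,\alpha_{\min},\alpha_{\max}$. In particular, they do not depend on $M$, $\delta$ or $k$. Let $v^k$ be the vector (14) at iteration $k$. We prove by induction, for $k\le N$, that

$$|\langle r^j(x^k)-v^k,B_kv^k\rangle|\le\tfrac12\|v^k\|_{B_k}^2\qquad(1\le j\le m).\tag{17}$$

This implies the required positivity. For $k=0$ it holds when $\delta$ is small, as in (i). Suppose that it holds through iteration $k$, where $k+1\le N$. Then $x^0,\dots,x^{k+1}\in X$.

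*Step 1: the size of the metric.* By (14), (15) and (17), all weights computed so far satisfy $w_j\asymp\pi_0/\pi_{j-1}$. Each of $D_0,\dots,D_k$ is diagonal, with entries $w_l+w_{l+1}$, where $w_{m+1}=0$. By (13), each such matrix $D$ satisfies

$$D_{ll}\pi_l^2\asymp E/M\quad(l<m),\qquad D_{mm}\asymp E.\tag{18}$$

On $Z=\{z:z_m=0\}$, introduce the norm $|z|=\max_{l<m}|z_l|/\pi_l$. Then $\|z\|\le C\delta|z|$ on $Z$. By (18),

$$\|v^k\|_{D_k}^2\asymp E,\qquad|\langle z,D_kv^k\rangle|\le C\frac EM|z|\quad(z\in Z).\tag{19}$$

Using (4), $NE\le C$ and $M\delta^2\le1$, we also obtain

$$\|z\|_{B_{k+1}}^2\le C\Big(\delta^2+\frac{NE}M\Big)|z|^2\le\frac CM|z|^2\quad(z\in Z).\tag{20}$$

*Step 2: the scalings.* By the secant equation in (4), the quotient for $F_i$ at iteration $k+1$ is $\|v^k\|_{A_i}^2/\|v^k\|_{D_k}^2$. Since $\beta_1\ge c$, we have $v_l^k\asymp\pi_l$. Also $\pi_1^2=E/M$ by (13).

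The quotient for $F_1$ is therefore at most $C/M$. For $i\ge2$ it is at least

$$c\pi_2^2/E=c/(M\bar x_2^2)\ge c/(M\delta^2).$$

Taking $M$ large and then $\delta$ small gives

$$\alpha^l=(\alpha_{\min},\alpha_{\max},\dots,\alpha_{\max})\qquad(1\le l\le k+1).$$

*Step 3: the change of direction.* Put $\Delta=v^{k+1}-v^k\in Z$, so that $|\Delta|\le C$. We claim that

$$|\langle z,B_{k+1}\Delta\rangle|\le C\frac EM|z|\qquad(z\in Z).\tag{21}$$

By (15), each $x_i$ and $1-x_i$ changes by a relative amount of at most $CE$. For fixed $\alpha$, formula (14) builds $v_l$ from these positive quantities by a bounded number of sums, products and quotients. If $k\ge1$, then $\alpha^{k+1}=\alpha^k$, so $|\Delta|\le CE$. Now (21) follows from (20) and the Cauch–Schwarz inequality.

If $k=0$, the scalings may change. For all admissible scalings, however,

$$0\le\rho_l-v_l=\rho_l\sum_{j>l}\beta_j\le C\pi_0.$$

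Hence $\Delta=\Delta'+\Delta''$, where $\Delta'=r^1(x^1)-r^1(x^0)$ satisfies $|\Delta'|\le CE$, and $\|\Delta''\|\le C\delta E$. The first term is handled by (20). Since $\|B_1\|\le C$, the second contributes at most $C\delta^2E|z|\le C(E/M)|z|$. This proves (21).

*Step 4: closing the induction.* We have $B_{k+1}v^{k+1}=D_kv^k+B_{k+1}\Delta$. The vector $z=r^j(x^{k+1})-v^{k+1}$ lies in $Z$ and satisfies $|z|\le C$. Thus (19) and (21) give

$$|\langle z,B_{k+1}v^{k+1}\rangle|\le CE/M.$$

On the other hand,

$$\|v^{k+1}\|_{B_{k+1}}^2\ge\|v^k\|_{D_k}^2+2\langle\Delta,D_kv^k\rangle\ge cE-CE/M.$$

For sufficiently large $M$, these estimates prove (17) at iteration $k+1$. ∎

**Remark 5.1** The initial point depends on $\varepsilon$, so (16) is a worst-case bound over a bounded set. It excludes every estimate $u(x^k)\le K\varrho^ku(x^0)$ with $K$ and $\varrho<1$ uniform on that set. The linear rate of [4, Theorem 5.4] thus has no uniform counterpart for least-squares objectives, even with two objectives in two variables.

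**Remark 5.2** As $m$ grows, $\vartheta$ tends to $1$, the exponent in the general $O(1/\varepsilon)$ bound for gradient methods on convex problems. By contrast, the subproblem of Newton's method [8] is exact on (P2), and its full step reaches a weakly Pareto solution. The lower bound therefore separates one trade-off Hessian with truncated scalings from objective-wise Hessians.

## 6 Selection of the truncation parameter

The bound (16) suggests decreasing $\alpha_{\min}$. The example of Section 4 limits what this can achieve.

**Theorem 6.1** *Fix $\sigma,\gamma,a,b$ and $m\ge2$. Suppose that $B_0$ is of type (U), and that each later metric is of type (U) or is a normalized trade-off Hessian. There is a constant $C_0$ such that the following statements hold for $C_0\le\alpha_{\max}<\infty$.*

*(i) There is $c_0>0$, independent of $\alpha_{\min}$, such that every run on (P1) started in $\mathcal O$ satisfies $u(x^k)\ge u_*$ for all $k\le c_0\alpha_{\min}^{-1/2}$.*

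*(ii) There are $c,\varepsilon_0>0$, independent of $\alpha_{\min}$, with the following property. For all $\varepsilon\in(0,\varepsilon_0)$ and $\alpha_{\min}\in(0,\alpha_{\max}]$, one of the two fixed problems (P1) and (P2) has an initial pair, in a fixed bounded set, from which $u(x^k)>\varepsilon$ for all $k\le c\,\varepsilon^{-\vartheta/3}$.*

**Proof** (i) The number $\delta$ of Section 4 is now fixed. Along the untruncated run, the weights lie in the sets $W_j$. Hence both kinds of metric have eigenvalues in a fixed compact subinterval of $(0,\infty)$. By (7), (S3) and (12), there are positive constants $c_0,C_0$ such that every quotient at iteration $k$ lies in

$$\big[c_0^2(k+1)^{-2},\,C_0\big].$$

The truncation is therefore inactive in iterations $0,\dots,k-1$ whenever $k\le c_0\alpha_{\min}^{-1/2}$. The induction in Theorem 4.1 applies to these iterations.

(ii) Take $\varepsilon_0\le u_*$. Part (i) gives the lower bound $N_1=c_0\alpha_{\min}^{-1/2}$ on (P1). Theorem 5.1(i) gives $N_2=c'\alpha_{\min}\varepsilon^{-\vartheta}$ on (P2), with $c'$ and the admissible range of $\varepsilon$ independent of $\alpha_{\min}$. Therefore

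$$\max\{N_1,N_2\}\ge N_1^{2/3}N_2^{1/3}=c\,\varepsilon^{-\vartheta/3}.\qquad∎$$

## 7 Conclusions

Truncation has two opposing effects in BBDMO_VM. It prevents the collapse of the stepsize that leads to a noncritical limit in Theorem 4.1. It also prevents the scalings from following the imbalances that develop near a degenerate Pareto solution, and Theorem 5.1 shows that the trade-off metrics do not compensate for this. Both effects already occur for convex quadratics.

Three questions remain open.

- Theorem 4.1 does not cover the trade-off BFGS update. We do not know whether that variant can converge to a noncritical point of a convex quadratic problem without truncation.
- We do not claim that the exponents in Theorem 6.1 are optimal.
- Our bounds concern truncation parameters that are constant during a run, and quotients taken along the previous step. Adaptive intervals, or scalings recomputed along the trial direction, may behave better.
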